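# Combination Networks with Caching Relays: Sharp Second-Hop Thresholds for the First-Hop Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $D$ files reaches $K=\binom hr$ users through $h$ relays. Each relay caches $N$ files and each user caches $M$ files. The scheme of Zewail and Yener minimizes the second-hop rate $R_2$, but without user caches its first-hop rate $R_1$ grows as $h^{r-1}$. We construct relay caches that form a maximum distance separable (MDS) array code and can also cancel interference. For $M=0$, $D\ge K$, and fixed $r\ge2$, $\nu=N/D\in(0,1/r)$ and $R_2\ge 1/r$, we show that the optimal $R_1$ is $\Theta(h^{m-1})$, where $m=\lceil(1-r\nu)/(R_2-\nu)\rceil$. Every threshold of this staircase is attained. On the first step we also find the exact leading coefficient. Next, for arbitrary $h>r\ge 2$, $D$, $M$, $N$ and feasible $R_2$, we determine the optimal $R_1$ within a factor that depends only on $r$, without relaxing $M$, $N$ or $R_2$. The lower bounds hold for arbitrary codes.

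**Index Terms:** Combination networks, caching relays, coded caching, MDS array codes, cut-set bounds.

## I. Introduction

Coded caching [1] stores content near the users before their requests are known, so that one transmission can later serve many of them. When relays separate the server from the users, memory can be placed at either layer, and the loads of both hops matter.

In a combination network, every set of $r$ out of $h$ relays serves one user. There are $K=\binom hr$ users, and each relay serves $\hat K=\binom{h-1}{r-1}$ of them. References [2] and [3] have studied this network with caches at the users. Zewail and Yener [4] added caches at the relays. Their Theorem 1 achieves the link rates

$$R_1=\frac{\hat K-t_2}{r(t_2+1)}\Big(1-\frac{Nr}{D}\Big),\qquad R_2=\frac1r\Big(1-\frac MD\Big). \tag{1}$$

Here the integer $t_2$ measures the user memory devoted to multicasting, and $t_2=0$ when $M=0$. The rate $R_2$ is the least possible, but the relay caches contribute only the factor $1-Nr/D$.

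References [5] and [6] have lowered $R_1$ for networks without relay caches. The closest work to ours is [7], which uses the relay caches as side information and accepts a larger $R_2$. For $M=0$ and $h\ge 2r-1$, the scheme given there lowers the first-hop rate in (1) by a factor of at most two, so that rate still grows as $h^{r-1}$. Much larger gains are known in the multi-access model of [8] and [9]. In that model the server broadcasts directly to the users, and reading the caches is free.

In this paper, we treat the optimal first-hop rate as a function of the second-hop rate. Write $\nu=N/D$ and assume $2\le r<h$.

1. For integers $L\ge r$ and $1\le m\le r$, relay caches with $\nu=1/L$ achieve $R_2=\nu+(1-r\nu)/m$ with an explicit $R_1$. For fixed $r$ and $L$, this rate is $O(h^{m-1})$, which improves (1) at $M=0$ by a factor of order $h^{r-m}$ when $L>r$ (Theorem 1).
2. For $M=0$, $D\ge K$ and fixed $r$ and $\nu\in(0,1/r)$, the value $\nu+(1-r\nu)/m$ is exactly the least fixed $R_2$ that permits $R_1=O(h^{m-1})$ (Corollary 1). On the first step of this staircase, we find the optimum up to a term of lower order (Corollary 2).
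3. For all $D,M,N$ and all feasible $R_2$, we determine the optimal $R_1$ within the factor $(44r^2)^r$ (Theorem 3).

In the last result, only $R_1$ is approximated. This matters because, at a threshold, an arbitrarily small fixed decrease of $\nu$ or $R_2$ multiplies the optimal $R_1$ by a factor of order $h$. An approximation that also rescales the memories or the second hop cannot determine the order of $R_1$.

Our scheme keeps the MDS decomposition of [4] and builds on the subset-indexed messages of [1] and [8]. Reference [9] has used coded placement to remove the overlap among the caches of one user. Our placement removes this overlap while letting the relays cancel interference at the least possible download. Its coupling of adjacent layers resembles piggybacking [10]. The second hop adapts share conversion from secret sharing [11], [12], and Proposition 1 uses coded delivery of linear functions as in [13].

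Section II gives the model. Section III presents the scheme and the lower bounds, and Section IV compares them. Section V gives numerical results, and Section VI concludes.

## II. System Model

### A. Network Model

We use the model of [4], but do not require $D\ge K$. Let $[n]=\{1,\dots,n\}$. The relays are indexed by $[h]$. A user is identified with its set $T\subseteq[h]$ of $r$ relays, where $2\le r<h$. All links are noiseless and unicast.

### B. Caching Model

The files $W_1,\dots,W_D$ are independent and uniform, with $F$ bits each. Let $\mu=M/D\le 1$ and $\nu=N/D$.

*1) Cache placement phase:* Relay $j$ stores $V_j$, of at most $NF$ bits. User $T$ stores $Z_T$, of at most $MF$ bits. Both are arbitrary functions of the library.

*2) Delivery phase:* User $T$ requests file $d_T$, and all nodes learn all requests. The server sends $X_j$, of at most $R_1F$ bits, to relay $j$. Relay $j$ sends a function $Y_{j,T}$ of $(X_j,V_j)$, of at most $R_2F$ bits, to each user $T\ni j$. Each user decodes from its cache and its $r$ signals.

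A tuple $(\mu,\nu,R_1,R_2)$ is achievable if it is a limit of tuples for which the worst-case error probability vanishes as $F\to\infty$. Achievability requires $R_2\ge(1-\mu)/r$ [4, Theorem 2]. For such $R_2$, let $R_1^*(\mu,\nu,R_2)$ be the least achievable $R_1$.

The achievable set is convex by memory sharing. The scheme of [4] achieves the following tuples for every $D$:

$$\Big(\frac t{\hat K},\,0,\,\frac{\hat K-t}{r(t+1)},\,\frac{\hat K-t}{r\hat K}\Big),\qquad t=0,\dots,\hat K, \tag{P1}$$

$$\big(0,\,1/r,\,0,\,1/r\big). \tag{P2}$$

Sending the relay caches of (P2) during delivery gives

$$\big(0,\,0,\,D/r,\,1/r\big). \tag{P3}$$

## III. A Coded Caching Scheme with Cooperating Relay Caches

As in [4], relay $j$ is responsible for the $j$th MDS symbol of each requested file. However, it receives only a few mixtures of these symbols. The other relays of a user cancel the unwanted terms from their caches.

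Fix integers $L\ge r$ and $m\in[r]$. Let $\mathbb F$ be a finite field of characteristic two with distinct elements $\alpha_1,\dots,\alpha_h$.

### A. Cache Placement Phase

For $k\ge h$, let $\mathcal V_k$ be the space of arrays $w=(w_A)_{A\subseteq[h]}$, where $w_A$ is a vector over $\mathbb F$ of length $mL^{k-|A|}$. Then

$$\dim\mathcal V_k=mL^{k-h}(L+1)^h . \tag{2}$$

Define linear maps $x_j:\mathcal V_k\to\mathcal V_{k+1}$ and, for $k>h$, maps $\partial_j,\beta_j:\mathcal V_k\to\mathcal V_{k-1}$ by

$$(x_jw)_A=\begin{cases}w_{A\setminus\{j\}},&j\in A,\\0,&j\notin A,\end{cases}\qquad
(\partial_jw)_A=\begin{cases}w_{A\cup\{j\}},&j\notin A,\\0,&j\in A,\end{cases}$$

$$(\beta_jw)_A=\sum_{p=0}^{L-1}\alpha_j^p\,w_{A,p}.$$

Here $w_{A,0},\dots,w_{A,L-1}$ are the $L$ consecutive segments of equal length that make up $w_A$.

The $x_j$ commute with one another, as do the $\partial_j$. We write $x_S$ and $\partial_S$ for their products over a set $S$. These maps only move or erase whole components, so every $\beta_i$ commutes with them.

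For $i\ne j$, the maps $\partial_i$ and $x_j$ commute. The map $\partial_jx_j$ keeps exactly the components with $j\notin A$, and $x_j\partial_j$ keeps exactly the others. In characteristic two, this gives

$$\partial_ix_j+x_j\partial_i=\begin{cases}I,&i=j,\\0,&i\ne j.\end{cases} \tag{3}$$

Each file consists of $r$ subfiles, each an element of $\mathcal V_{h+r}$. Longer files are cut into stripes of this size, which are handled separately. The server encodes the subfiles of $W_n$ with a linear $(h,r)$ MDS code over $\mathbb F$ into symbols $f_n^1,\dots,f_n^h\in\mathcal V_{h+r}$.

Relay $i$ stores the image of every subfile under

$$E_i=\partial_i+\beta_i. \tag{4}$$

By (2), this uses $N=D/L$. By linearity, relay $i$ can compute $E_if_n^j$ for all $n$ and $j$. The users store nothing.

**Lemma 1.** For every $T\subseteq[h]$ with $|T|\le L$, the map $w\mapsto(E_iw)_{i\in T}$ from $\mathcal V_{h+r}$ to $\mathcal V_{h+r-1}^{|T|}$ is onto.

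*Proof.* Given target values, choose the components $w_A$ in order of decreasing $|A|$. When $w_A$ is chosen, every $(\partial_iw)_A$ is already fixed. It remains to prescribe $\sum_p\alpha_i^pw_{A,p}$ for each $i\in T$. This Vandermonde system is solvable because $|T|\le L$. ∎

Thus the caches have the MDS property. Let $\ell=(1-r/L)\dim\mathcal V_{h+r}$, which is a multiple of $m$. By Lemma 1, each user $T$ has a linear map $\Pi_T:\mathcal V_{h+r}\to\mathbb F^\ell$ such that $\Pi_Tw$ and $(E_iw)_{i\in T}$ together determine $w$.

### B. Coded Delivery Phase

*1) First hop:* For $j\in[h]$ and $J\subseteq[h]\setminus\{j\}$ with $|J|\le r-1$, define

$$\Psi^j_J=\sum_{T'\ni j}x_{T'\setminus\{j\}}\,\partial_J f^j_{d_{T'}}, \tag{5}$$

where the sum is over the users of relay $j$. By (2), this message has $L^{r-1-|J|}F/r$ bits. The server sends it

- to relay $j$ alone, if $|J|\le m-2$;
- to all $m$ relays in $J\cup\{j\}$, if $|J|=m-1$.

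The messages with $|J|\ge m$ are not sent.

**Lemma 2.**

(a) For every user $T$ and every $j\in T$,

$$f^j_{d_T}=\sum_{J\subseteq T\setminus\{j\}}\partial_{T\setminus(J\cup\{j\})}\Psi^j_J. \tag{6}$$

(b) If $i\in J$, relay $i$ can compute $\Psi^j_J+\beta_i\Psi^j_{J\setminus\{i\}}$ from its cache.

*Proof.* (a) For a map $O$, write $\mathrm{ad}_iO=\partial_iO+O\partial_i$. By (3), $\mathrm{ad}_ix_{S'}$ equals $x_{S'\setminus\{i\}}$ if $i\in S'$, and is zero otherwise. Let $|S|=|S'|=r-1$. Applying $\mathrm{ad}_i$ for every $i\in S$ and expanding gives

$$\sum_{J\subseteq S}\partial_{S\setminus J}\,x_{S'}\,\partial_J=\begin{cases}I,&S=S',\\0,&S\neq S'.\end{cases}$$

Take $S=T\setminus\{j\}$ and $S'=T'\setminus\{j\}$. Apply this identity to $f^j_{d_{T'}}$ and sum over $T'\ni j$.

(b) Relay $i$ can compute $\sum_{T'\ni j}x_{T'\setminus\{j\}}\partial_{J\setminus\{i\}}E_if^j_{d_{T'}}$. Substitute (4) and move $\beta_i$ to the left. ∎

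*2) Second hop:* Fix a user $T$. Each relay $i\in T$ first sends its cached part of $W_{d_T}$, which has $F/L$ bits. The user then knows $E_if^j_{d_T}$ for all $i,j\in T$. It still needs the $r\ell$ scalars in $(\Pi_Tf^j_{d_T})_{j\in T}$.

List these scalars so that the superscript $j$ cycles through $T$, and cut the list into groups of $m$. Since $m\le r$, the scalars $u_1,\dots,u_m$ of a group have distinct superscripts $j_1,\dots,j_m$. We show that one scalar from each relay delivers the whole group.

Let $(g_i)_{i\in T}$ be the columns of a generator matrix of an $(r,m)$ MDS code. Choose it in systematic form, so that $g_{j_k}$ is the $k$th unit vector of $\mathbb F^m$. Any $m$ columns span $\mathbb F^m$.

Call an $\mathbb F^m$-valued linear function of the library *deliverable* if it equals $\sum_{i\in T}y_ig_i$, where each $y_i$ is a scalar linear function of $(X_i,V_i)$. Sums of deliverable functions are deliverable.

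**Lemma 3.** The vector $(u_1,\dots,u_m)$ is deliverable.

*Proof.* We first prove the following claim by induction on $|J|$. If $j\in T$, $J\subseteq T\setminus\{j\}$ and $|J|\ge m-1$, then $\phi(\Psi^j_J)$ is deliverable for every linear map $\phi$ into $\mathbb F^m$.

If $|J|=m-1$, write $\phi=\sum_{i\in J\cup\{j\}}\phi_ig_i$ with scalar linear maps $\phi_i$. Each of these $m$ relays has received $\Psi^j_J$, so the claim holds.

If $|J|\ge m$, write $\phi=\sum_{i\in J}\phi_ig_i$. In characteristic two,

$$\phi(\Psi^j_J)=\sum_{i\in J}\phi_i\big(\Psi^j_J+\beta_i\Psi^j_{J\setminus\{i\}}\big)g_i+\sum_{i\in J}\phi_i\big(\beta_i\Psi^j_{J\setminus\{i\}}\big)g_i .$$

The first sum is deliverable by Lemma 2(b). Each term of the second is deliverable by induction. This proves the claim.

By (6), $u_kg_{j_k}$ is a sum of terms $\pi_J(\Psi^{j_k}_J)g_{j_k}$ with scalar linear maps $\pi_J$. The terms with $|J|\le m-2$ are deliverable because relay $j_k$ has received $\Psi^{j_k}_J$. The claim covers the other terms. Summing over $k$ completes the proof. ∎

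For each group, relay $i$ sends $y_i$, and the user forms $\sum_iy_ig_i$. The user thereby recovers $f^j_{d_T}$ for all $j\in T$, and these $r$ symbols determine its file.

### C. Rates

A relay belongs to $\binom{h-1}{m-1}$ sets of size $m$, and each such set can be written as $J\cup\{j\}$ in $m$ ways. For each $k\le m-2$, the relay also receives $\binom{h-1}k$ messages with $|J|=k$. A second-hop link carries $F/L$ cached bits and $r\ell/m$ scalars, which occupy $(1-r/L)F/m$ bits. We have proved the following.

**Theorem 1.** Let $2\le r<h$, and let $L\ge r$ and $m\in[r]$ be integers. For every $D$, with $M=0$ and $N=D/L$, the following rates are achievable:

$$R_1^{m,L}=\frac1r\left[m\binom{h-1}{m-1}L^{r-m}+\sum_{k=0}^{m-2}\binom{h-1}{k}L^{r-1-k}\right],$$

$$R_2^{m,L}=\frac1L+\frac1m\Big(1-\frac rL\Big).$$

Memory sharing among these points and those of (1) is also achievable.

**Remark 1.** Without the term $\beta_i$ in (4), the placement consists of layers of the subset placement of [1], and the components of $\Psi^j_\emptyset$ have the form of the messages in [8]. The relays of a user would then hold overlapping content. The term $\beta_i$ removes this overlap. The extra interference it creates involves only smaller sets $J$, which is why the induction in Lemma 3 works.

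User caches can take the place of the relay caches, as follows.

**Proposition 1.** Let $N=0$ and $\mu=rt/(L\hat K)$, where $t\in\{0,\dots,\hat K\}$. Then

$$R_1=R_1^{m,L}+\frac{\hat K-t}{t+1}R_2^{m,L},\qquad R_2=R_2^{m,L}-\frac\mu r\le\frac{1-\mu}m \tag{7}$$

is achievable. For $M=N=0$, the pair $(R_1^{m,L}+D/L,\;R_2^{m,L})$ is achievable.

*Proof.* For the second statement, the server sends each relay its former cache.

For the first, write the second-hop signals of Theorem 1 as $Y_{i,T}=P_{i,T}(X_i)+Q_{i,T}(V_i)$, with linear maps $P_{i,T}$ and $Q_{i,T}$. Use $\binom{\hat K}t$ stripes. For each relay $i$, label the stripes by the $t$-subsets $\mathcal T$ of its users. Denote its signal and its former cache in stripe $\mathcal T$ by $X_i^{\mathcal T}$ and $V_i^{\mathcal T}$. User $T\ni i$ stores $V_i^{\mathcal T}$ whenever $T\in\mathcal T$. This uses $\mu=rt/(L\hat K)$.

The server sends relay $i$ all the $X_i^{\mathcal T}$. For each $(t+1)$-subset $\mathcal S$ of the users of relay $i$, it also sends

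$$C_{i,\mathcal S}=\sum_{T'\in\mathcal S}Q_{i,T'}\big(V_i^{\mathcal S\setminus\{T'\}}\big).$$

This gives the first-hop rate in (7).

If $T\notin\mathcal T$, the relay sends $P_{i,T}(X_i^{\mathcal T})+C_{i,\mathcal T\cup\{T\}}$ to user $T$. The user removes the terms with $T'\ne T$ using its cache.

If $T\in\mathcal T$, the relay sends $P_{i,T}(X_i^{\mathcal T})$, and the user adds $Q_{i,T}(V_i^{\mathcal T})$. In this case, the coordinates that carried the cached part of $W_{d_T}$ are zero and are omitted. This saves $t/(L\hat K)=\mu/r$.

The user thus obtains $Y_{i,T}$ in every stripe and can decode. Finally, since $\mu\le r/L$ and $m\le r$,

$$R_2^{m,L}-\frac\mu r=\frac{r/L-\mu}{r}+\frac{1-r/L}{m}\le\frac{1-\mu}m.\qquad ∎$$

### D. An Illustrative Example

Let $r=2$, $m=1$ and $L=3$, so that $N=D/3$. Relay $j$ receives the single message

$$\Psi^j_\emptyset=\sum_{k\ne j}x_kf^j_{d_{\{j,k\}}},$$

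which has $3F/2$ bits. The map $E_ix_k+x_kE_i$ is the identity for $k=i$ and zero otherwise. Hence

$$f^j_{d_{\{i,j\}}}=E_i\Psi^j_\emptyset+\sum_{k\ne j}x_kE_if^j_{d_{\{j,k\}}}.$$

Relay $j$ can compute the first term from its message, and relay $i$ can compute the second from its cache.

User $\{i,j\}$ first reads one third of its file from each cache. Both relays then send the images of their terms under $\Pi_{\{i,j\}}$, and repeat with their roles exchanged. This gives $(R_1,R_2)=(3/2,\,2/3)$ for every $h$, whereas (1) gives $((h-1)/6,\,1/2)$.

### E. Lower Bounds

The cuts in [4] cross one hop at a time. We use cuts that cross both. Fix $m\in[r]$ and set $q=r-m+1$. For $q\le l\le h$, let $n_m(l)$ be the number of users with at least $q$ relays in $[l]$.

Choose $s\le\min\{D,n_m(l)\}$ such users. Let $U$ consist of their caches and the caches of the relays in $[l]$. Let these users request the files in an $s$-set $\mathcal A\subseteq[D]$.

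Each chosen user has at most $m-1$ relays outside $[l]$. The signals it receives from those relays, together with $X_1,\dots,X_l$ and $U$, determine all its observations. Fano's inequality gives

$$H(W_{\mathcal A}\mid U)\le\big(lR_1+s(m-1)R_2\big)F+o(F).$$

By Han's inequality [14, Sec. 17.6], the average of the left side over all $s$-sets $\mathcal A$ is at least

$$\frac sDH(W_1,\dots,W_D\mid U)\ge s(1-l\nu-s\mu)F.$$

Define

$$\Delta_m=1-\mu-r\nu-(m-1)(R_2-\nu). \tag{8}$$

Combining the two inequalities yields the following bound.

**Theorem 2.** Let $m\in[r]$, $q=r-m+1$, $q\le l\le h$ and $1\le s\le\min\{D,n_m(l)\}$. Every achievable tuple satisfies

$$R_1\ge\frac sl\Big(\Delta_m-(l-q)\nu-(s-1)\mu\Big). \tag{9}$$

## IV. The Optimal First-Hop Rate

We now compare both bounds with one explicit expression. For $a,b\ge0$ and $m\in[r]$, let $q=r-m+1$ and

$$\bar a=\min\{1,\max\{a,1/D\}\},\qquad \bar b=\min\{1,b\}.$$

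With the convention $1/0=\infty$, define

$$\lambda=\min\Big\{h,\ \frac1{\bar b},\ (h^{m-1}\bar a)^{-1/q}\Big\},\qquad \Phi_m(a,b)=\min\Big\{h^{m-1}\lambda^{r-m},\ \frac1{\bar a}\Big\}.$$

The first two entries in $\lambda$ are at least one. Therefore

$$\Phi_m=\frac1{\bar a}\ \text{ if }\lambda<1,\qquad \Phi_m=h^{m-1}\lambda^{r-m}\le\frac1{\lambda\bar a}\ \text{ if }\lambda\ge1. \tag{10}$$

Finally, let

$$G=\max_{m\in[r]:\ \Delta_m>0}\ \Delta_m\,\Phi_m\Big(\frac\mu{\Delta_m},\frac\nu{\Delta_m}\Big), \tag{11}$$

with $G=0$ if no $\Delta_m$ is positive.

### A. Choice of the Cut

Choose $q$ relays in $[l]$ and then any $m-1$ other relays. This produces each user at most $\binom rq$ times, so

$$n_m(l)\ge\frac{\binom lq\binom{h-q}{m-1}}{\binom rq}\ge\frac{(l/q)^q(h/r)^{m-1}}{(er/q)^q}\ge\frac{l^qh^{m-1}}{(er)^r}. \tag{12}$$

Fix $m$ with $\Delta_m>0$. Put $a=\mu/\Delta_m$ and $b=\nu/\Delta_m$, and take

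$$l=\max\{q,\lceil\lambda/4\rceil\},\qquad s=\left\lceil\min\Big\{\frac1{4\bar a},\frac{l^qh^{m-1}}{(er)^r}\Big\}\right\rceil .$$

These values are allowed in Theorem 2, by (12) and because $\lambda\le h$ and $\bar a\ge1/D$.

We have $(s-1)a\le1/4$. Indeed, $a\le\bar a$ if $a\le1$, and $s=1$ otherwise. Similarly $(l-q)b\le1/4$, since $l-q\le\lambda/4\le 1/(4b)$ if $b\le1$, and $l=q$ otherwise. The bracket in (9) is therefore at least $\Delta_m/2$.

Since $l\le r\max\{1,\lambda\}$, equation (10) gives $1/(4\bar al)\ge\Phi_m/(4r)$. Since $l\ge\lambda/4$, we also have $l^{q-1}h^{m-1}\ge4^{1-r}\Phi_m$. Hence $s/l\ge4(4er)^{-r}\Phi_m$. Substituting in (9) and maximizing over $m$ gives

$$R_1^*\ge2(4er)^{-r}G\ge(11r)^{-r}G. \tag{13}$$

### B. Choice of the Scheme

Consider files of $(a+rb+1)F$ bits. Let each user store $aF$ bits per file and each relay $bF$ bits per file. Let each second-hop link carry $(b+1/m)F$ bits. Denote the least first-hop load by $\rho_m(a,b)F$.

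The function $\rho_m$ is nonincreasing in both arguments. An increase in $a$ adds a part of each file that the users can store completely. An increase in $b$ adds a part that can be served by (P2).

Suppose $(\mu',\nu',R_1',R_2')$ is achievable, with $w=1-\mu'-r\nu'>0$ and $R_2'\le\nu'+w/m$. Rescaling gives

$$\rho_m(\mu'/w,\ \nu'/w)\le R_1'/w. \tag{14}$$

The condition on $R_2'$ holds for (P1), (P3), Theorem 1 and Proposition 1.

**Lemma 4.** For all $a,b\ge0$ and $m\in[r]$,

$$\rho_m\Big(\frac a{2r},\frac b{2r}\Big)\le2(4r)^{r-1}\Phi_m(a,b).$$

*Proof.* Write $\rho$ for the left side and $\Phi$ for $\Phi_m(a,b)$. Either $\bar a=1/D$ or $\bar a\le a$. In the latter case, a tuple with $\nu'=0$ and $\mu'\le\bar a/(4r)$ has $w\ge7/8$ and $\mu'/w\le a/(2r)$. For such a tuple, (14) gives $\rho\le\frac87R_1'$.

*Case 1: $\lambda<1$.* Here $\Phi=1/\bar a$. If $\bar a=1/D$, then (P3) gives $\rho\le\Phi$. Otherwise, use (P1) with $t=\lfloor\bar a\hat K/(4r)\rfloor$. It has $R_1'\le4/\bar a$, so $\rho\le\frac{32}7\Phi$.

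*Case 2: $\lambda=h$.* The tuple (P1) with $t=0$ gives $\rho\le\hat K/r\le h^{r-1}=\Phi$.

In the remaining cases $1\le\lambda<h$. Set $L=r+\lceil2r\lambda\rceil$, so that $L\le4r\lambda$. For $k\le m-1$,

$$\binom{h-1}kL^{r-1-k}\le(4r)^{r-1-k}h^{m-1}\lambda^{r-m}=(4r)^{r-1-k}\Phi.$$

Also $m(4r)^{r-m}\le(4r)^{r-1}$. Each of the $m$ terms inside the bracket in Theorem 1 is thus at most $(4r)^{r-1}\Phi$, and

$$R_1^{m,L}\le(4r)^{r-1}\Phi.$$

*Case 3: $\lambda=1/\bar b$.* Use Theorem 1. It has $\nu'/w=1/(L-r)\le b/(2r)$ and $1/w=L/(L-r)\le3/2$. Hence $\rho\le\frac32R_1^{m,L}$.

*Case 4: $\lambda^qh^{m-1}\bar a=1$.* Here $\Phi=1/(\lambda\bar a)$. If $\bar a=1/D$, the second part of Proposition 1 gives $\rho\le R_1^{m,L}+D/L\le R_1^{m,L}+\Phi$.

Otherwise, use (7) with $t=\min\{\hat K,\lfloor\bar aL\hat K/(4r^2)\rfloor\}$. Then $\mu'\le\bar a/(4r)$ and

$$\frac{\hat K-t}{t+1}R_2^{m,L}\le\frac{4r^2}{\bar aL}\le2r\Phi.$$

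Hence $\rho\le\frac87\big((4r)^{r-1}+2r\big)\Phi$.

Since $r\ge2$, each of these bounds is at most $2(4r)^{r-1}\Phi$. ∎

Now fix $\mu$, $\nu$ and $R_2\ge(1-\mu)/r$. Put $\sigma=1-\mu-r\nu$ and $y=R_2-\nu$, so that $y\ge\sigma/r$ and $\Delta_k=\sigma-(k-1)y$.

If $\sigma\le0$, no $\Delta_k$ is positive. Memory sharing between $(1,0,0,0)$ and (P2) then gives $R_1^*=0=G$.

If $\sigma>0$, let $m=\lceil\sigma/y\rceil\in[r]$. Then $0<\Delta_m\le y$. Define

$$w_m=m\Delta_m,\qquad w_{m-1}=(m-1)(y-\Delta_m).$$

These numbers sum to $\sigma$. Split each file into two parts, indexed by $k\in\{m-1,m\}$, of relative sizes $\mu/2+r\nu/2+w_k$. Give each part half of every cache.

A part with $w_k=0$ needs no first-hop transmission and has second-hop rate $\nu/2$. For a part with $w_k>0$, use the scheme defining $\rho_k$, which has second-hop rate $\nu/2+w_k/k$. The total second-hop rate is at most $\nu+y=R_2$.

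If $w_k>0$, then $w_k\le r\Delta_k$; for $k=m-1$ this follows from $\Delta_{m-1}=\Delta_m+y$. By monotonicity and Lemma 4, the first-hop rate of this part is

$$w_k\,\rho_k\Big(\frac\mu{2w_k},\frac\nu{2w_k}\Big)\le r\Delta_k\,\rho_k\Big(\frac\mu{2r\Delta_k},\frac\nu{2r\Delta_k}\Big)\le\frac12(4r)^rG.$$

Adding the two parts and using (13) proves the main result.

**Theorem 3.** Let $2\le r<h$, $D\ge1$, $0\le M\le D$, $N\ge0$ and $R_2\ge(1-\mu)/r$. With $G$ defined in (11),

$$(11r)^{-r}\,G\ \le\ R_1^*(\mu,\nu,R_2)\ \le\ (4r)^r\,G .$$

### C. Networks without User Caches

**Corollary 1.** Fix $r\ge2$, $0<\nu<1/r$ and $R_2\ge1/r$. Let $M=0$, $D\ge K$ and $h\to\infty$. Then

$$R_1^*=\Theta(h^{m-1}),\qquad m=\Big\lceil\frac{1-r\nu}{R_2-\nu}\Big\rceil .$$

In particular, for each $k\in[r]$, we have $R_1^*=O(h^{k-1})$ if and only if $R_2\ge\nu+(1-r\nu)/k$.

*Proof.* We have $\Delta_k>0$ exactly for $k\le m$. For each such $k$, the value $\bar b$ in (11) is a positive constant, and $\bar a=1/D\le(r/h)^r$. The first and third entries of $\lambda$ tend to infinity, so $\lambda=1/\bar b$ for large $h$. By (10), $\Phi_k=\Theta(h^{k-1})$. Now apply Theorem 3. ∎

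**Corollary 2.** Let $M=0$, $D\ge\hat K$, $0<\nu<1/r$ and $L=\lceil1/\nu\rceil$. For $\frac1r\le R_2\le\frac{1-\nu}{r-1}$,

$$0\ \le\ R_1^*-\hat K\big(1-\nu-(r-1)R_2\big)\ \le\ R_1^{r-1,L}.$$

For fixed $r$ and $\nu$, the right side is $O(\hat K/h)$.

*Proof.* The lower bound is (9) with $m=r$, $l=1$ and $s=\hat K$.

Both (P2) and the point of Theorem 1 with $m=r-1$ lie on the line $\nu+(r-1)R_2=1$. Since $1/L\le\nu<1/r$, memory sharing between them achieves $R_1\le R_1^{r-1,L}$ at $R_2=(1-\nu)/(r-1)$. At $R_2=1/r$, the scheme (1) achieves $\hat K(1/r-\nu)$. Convexity gives the upper bound between these endpoints. ∎

**Remark 2.** For $M=0$ and $D\ge\hat K$, the lower bound shows that (1) is exactly optimal at its own second-hop rate. In this case, every improvement of the first hop must use a larger $R_2$.

## V. Numerical Results and Discussion

### A. Rates over the First Hop

The table lists first-hop rates for $r=3$, $M=0$, $N=D/10$ and $D\ge K$. Parentheses contain lower bounds from Theorem 2, with $(m,l)=(2,3)$ and $(1,7)$, respectively, and $s=n_m(l)$.

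| $h$ | Scheme (1), $R_2=1/3$ | Theorem 1, $m=2$, $R_2=0.45$ | Theorem 1, $m=1$, $R_2=0.8$ |
|---|---|---|---|
| 100 | 1131.9 | 693.3 (24.3) | 33.3 (1.5) |
| 300 | 10395.2 | 2026.7 (74.3) | 33.3 (1.5) |
| 1000 | 116316.9 | 6693.3 (249.3) | 33.3 (1.5) |

The three columns are quadratic, linear and constant in $h$. By Corollary 1, linear growth is impossible for any fixed $R_2<0.45$, and a bounded rate is impossible for any fixed $R_2<0.8$. The first-hop rate of [7] is at least half of that of scheme (1).

### B. Total Network Load

Reference [4] also compares schemes by the total load $hR_1+rKR_2$. Let $M=0$ and $D\ge\hat K$, and fix $r$ and $\nu\in(0,1/r)$. Theorem 2 gives $R_1\ge\hat K\max\{\Delta_r,0\}$, and $h\hat K=rK$. Every scheme therefore satisfies

$$hR_1+rKR_2\ge rK\Big(\frac{\Delta_r}{r-1}+R_2\Big)=\frac{r(1-\nu)}{r-1}K .$$

At $R_2=(1-\nu)/(r-1)$, Corollary 2 attains this value within a factor $1+O(1/h)$. The total load of (1) is $(2-r\nu)K$, whose coefficient is strictly larger when $r\ge3$. In large networks with $r\ge 3$, the saving on the first hop thus exceeds the extra cost on the second.

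## VI. Conclusion

We have constructed MDS relay caches that also cancel interference. The resulting scheme determines the optimal first-hop rate within a factor depending only on $r$, at the given memories and the given second-hop rate. Without user caches and with at least as many files as users, it attains every threshold at which the growth exponent of that rate drops. In that setting it is also asymptotically optimal on the first step and for the total load.

The factor in Theorem 3 is large, and the leading coefficients on the later steps remain open. The scheme needs files whose length is at least exponential in $h$. We have not treated the secrecy constraints of [4].
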